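\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\dl}{\mathsf{dl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mar}{mar}

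\title{Randomization of Coherent Risk Measures:\\ Sharp Menu Sizes for Identification and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a decision maker whose risk preference is a law invariant coherent risk measure that changes at random between decisions, and ask when its distribution can be recovered from choices. Suppose that Kusuoka's ambiguity set has at most $K\ge2$ vertices in every state, and that each observation is one choice from a menu of $m$ lotteries. We prove that there are two sharp thresholds. Identification requires $m\ge K$, and this suffices when the vertices are uniformly separated. With a fixed set of at least $2K$ confidence levels, the distribution can be learned at a polynomial rate in the Kantorovich metric if and only if $m\ge2K-1$, and here no separation is needed. Below the second threshold, every adaptive questionnaire with $n$ questions has worst-case error at least of order $1/\log n$. For arbitrary Kusuoka sets with confidence levels bounded away from one, the ambiguity left by menus of size $m$ is of exact order $(\log m)^{-2}$. The positive results rest on Cram\'er--Wold theorems for random polytopes.
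\end{abstract}

\noindent\textbf{Key words.} Preference inconsistency, Kusuoka's representation, randomized risk measure, stochastic choice, Cram\'er--Wold theorem

\section{Introduction}

Kusuoka's theorem \cite{Kus01} describes all law invariant coherent risk measures (LICRMs, see \cite{ADEH99}) of a bounded random loss $X$ by the formula
\begin{equation}\label{eq:kus}
\rho_{\mathcal M}(X)=\sup_{\mu\in\mathcal M}\int_0^1\CVaR_\alpha(X)\,\mu(d\alpha),
\end{equation}
where $\mathcal M$ is a set of distributions of the confidence level. A singleton gives a spectral risk measure (SRM, \cite{Ace02}). Li, Tong and Xu \cite{LTX22} read \eqref{eq:kus} as a statement about uncertain preferences and call $\mathcal M$ Kusuoka's ambiguity set. To describe a decision maker (DM) whose answers are inconsistent, they let the SRM depend on a random state $s$, and they place a Kantorovich ball around the empirical distribution of $s$.

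Their paper ends with two questions: whether randomization extends to other risk measures, and how the state-dependent preferences and their distribution can be learned efficiently. The second question matters because the empirical distribution requires a sample of states, whereas a modeller normally sees only choices. We take up both questions by randomizing the ambiguity set itself:
\[
\mbox{(RCRM)}\qquad \rho_s(X):=\sup_{\mu\in\mathcal M(s)}\int_0^1\CVaR_\alpha(X)\,\mu(d\alpha).
\]
The unknown is the distribution $Q$ of the randomized coherent risk measure $\rho_s$. No parametric form is imposed on $s\mapsto\mathcal M(s)$.

In the literature on preference robust optimization, the standard elicitation tool is the pairwise comparison \cite{ArD15,DeL18,ZDX26}. Recent work allows for response errors around one true preference \cite{ChL26,LLW26}. Random preferences are well understood when they are linear. Random expected utility is identified from choices \cite{GuP06}, and a pairwise comparison reveals the probability of a half-space of coefficients, so that the Cram\'er--Wold theorem applies \cite{CrW36,GaK13}. Recovery of a random point from its projections is H\"older stable when all directions are seen \cite{BoG24} and only logarithmically stable when the directions leave a gap \cite{Cho26}. Randomized SRMs belong to this linear theory, but RCRMs do not. For nonlinear preferences, Lin \cite{Lin20,Lin26} shows that identification can fail even if all menus are available. The closest positive result is due to Lu \cite{Lu21}, who identifies the distribution of ambiguity aversion in a random maxmin model from binary choices. As noted in \cite{Lin20}, his DM evaluates lotteries over acts linearly. This device is not available here, since a LICRM is not linear in probabilities.

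In this paper, we show that the number $m$ of lotteries in a question decides what can be learned. If each $\mathcal M(s)$ has at most $K\ge2$ vertices and $n$ choices are observed, there are three regimes.
\begin{center}
\begin{tabular}{lll}
\toprule
Menu size & Is $Q$ identified? & Minimax error\\
\midrule
$m<K$ & no & bounded away from zero\\
$K\le m\le2K-2$ & yes, for separated vertices & tends to zero, but at least $c/\log n$\\
$m\ge2K-1$ & yes & at most $Cn^{-c}$\\
\bottomrule
\end{tabular}
\end{center}
The last column refers to a fixed set of at least $2K$ confidence levels; Theorem \ref{thm:main} gives the precise statement. Theorem \ref{thm:general} treats Kusuoka sets with arbitrarily many vertices. To our knowledge, neither threshold was known, either for stochastic choice or for the underlying problem of recovering the law of a random polytope from the $m$-point marginals of its support function.

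\begin{example}
A risk committee has three members with distinct SRMs, and it assigns to each position the largest of the three assessments. The members' attitudes move with an economic state which the modeller does not see. Unlimited data on the committee's pairwise choices may be explained equally well by two mutually singular distributions. Choices among three or four positions determine the distribution, but accuracy $\varepsilon$ may take $e^{c/\varepsilon}$ observations. With five positions per question, polynomially many observations suffice.
\end{example}

We use the following notation. The Euclidean norm is $|\cdot|$, and $[N]:=\{1,\dots,N\}$. For a compact metric space $S$, $\sP(S)$ is the set of Borel probability measures on $S$ with the Kantorovich metric $\dl$. We write $\|F\|_{\BL}$ for the supremum norm of $F$ plus its Lipschitz modulus. The letters $c,C$ denote positive constants which may change from line to line.

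\section{Randomized coherent risk measures and choice data}

\subsection{The model and the main result}

A \emph{lottery} is a random loss with finitely many outcomes. With $F_X^\leftarrow$ its quantile function, put $\CVaR_\alpha(X):=(1-\alpha)^{-1}\int_\alpha^1F_X^\leftarrow(t)\,dt$ and $\CVaR_1(X):=\max X$. This is continuous in $\alpha\in[0,1]$.

Let $\cR_K$ be the set of risk measures $\rho_W$, where $W\subset\sP([0,1])$ has between $1$ and $K$ elements. Replacing $W$ by its convex hull does not change $\rho_W$. Under pointwise convergence on lotteries, $\cR_K$ is compact, being a continuous image of $\sP([0,1])^K$. Rounding the outcomes and probabilities of a lottery changes its CVaRs by an amount that tends to zero uniformly in $\alpha$. Hence the lotteries with rational outcomes and probabilities separate the points of $\cR_K$, make it metrizable, and generate its Borel sets.

Let $\cR_{K,\delta}$ be the compact subset obtained by requiring distinct elements of $W$ to be at distance at least $\delta>0$. For instance, if $W=\{\mu_1(s),\dots,\mu_K(s)\}$, where the $\mu_i(s)$ are distinct and continuous on a compact state space, then all $\rho_s$ lie in one $\cR_{K,\delta}$. Elements of $W$ are allowed to be redundant.

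A \emph{grid} is a set $\cA=\{0=\alpha_0<\alpha_1<\dots<\alpha_d<1\}$ of confidence levels. We write $\cR_K(\cA)$ and $\cR_{K,\delta}(\cA)$ for the classes with $W\subset\sP(\cA)$, and equip them with the metric
\[
\|\rho-\rho'\|:=\sup_{0\le X\le1}|\rho(X)-\rho'(X)|.
\]

\begin{assumption}\label{asm}
In each round the modeller offers a menu $(X_1,\dots,X_k)$ of $k\le m$ lotteries. A risk measure $\rho$ is drawn from $Q$, independently of the menu and of the past. The DM reports the first index which minimizes $\rho(X_j)$.
\end{assumption}

We say that \emph{menus of size $m$ identify} a class $\cC$ if any two distinct elements of $\sP(\cC)$ give different choice probabilities on some such menu. For compact $\cC\subset\cR_K(\cA)$, the minimax error is
\[
\mathcal E_n(m,\cC):=\inf\ \sup_{Q\in\sP(\cC)}\E\,\dl(\widehat Q_n,Q),
\]
where the infimum is over all randomized adaptive questionnaires with $n$ rounds and all estimators $\widehat Q_n$.

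\begin{theorem}\label{thm:main}
Let $K,m\ge2$, and let $\cA$ be a grid with $d+1$ levels.
\begin{itemize}
\item[(i)] If $m<K$, $d\ge2$ and $\delta$ is small enough, then two mutually singular distributions on $\cR_{K,\delta}(\cA)$ have the same choice probabilities on all menus of size $m$.
\item[(ii)] If $m\ge K$, then for every $\delta>0$, menus of size $m$ identify $\cR_{K,\delta}$, and $\mathcal E_n(m,\cR_{K,\delta}(\cA))\to0$.
\item[(iii)] If $m\le2K-2$, $d\ge2K-1$ and $\delta$ is small enough, then $\mathcal E_n(m,\cR_{K,\delta}(\cA))\ge c/\log n$ for all $n\ge2$.
\item[(iv)] If $m\ge2K-1$, then menus of size $m$ identify $\cR_K$, and $\mathcal E_n(m,\cR_K(\cA))\le Cn^{-c}$.
\end{itemize}
The constants and the bounds on $\delta$ depend only on $K$ and $\cA$.
\end{theorem}

The upper bounds use a non-adaptive questionnaire. The lower bounds hold even if the DM reports all the values $\rho(X_j)$.

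The theorem concerns the whole distribution. The average $\E_Q[\rho(X)]$ is easier, since it can be read off from comparisons of $X$ with sure losses. However, the average does not suffice to forecast decisions: by (ii), the two distributions in (i) predict different choices from some menu of size $K$.

\subsection{Reduction to random polytopes}

Fix a grid and put $I:=[0,1]^d$. For a finite set or tuple $V$ of points of $I$, let $h_V(z):=\max_{v\in V}v\cdot z$ for $z\in\R^d_+$. Let $\cH_K$ be the compact set of these functions with at most $K$ points, under the supremum norm $\|\cdot\|_\infty$ on $I$. A \emph{vertex} of $h\in\cH_K$ is a vector $v$ such that $h(z)=v\cdot z$ on a nonempty open set. The set $W(h)$ of vertices is contained in every $V$ representing $h$. Moreover $h=h_{W(h)}$, and $\nabla h\in W(h)$ almost everywhere.

Let $U$ be uniform on $(0,1)$. For $z\in\R^d_+$, $\mu\in\sP([0,1])$ and $p\in(0,1]$, define
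\[
X_z:=\sum_{i=1}^dz_i\mathbf 1_{\{U>\alpha_i\}},\quad
g_\mu(p):=\int\min\Big\{1,\frac p{1-\alpha}\Big\}\mu(d\alpha),\quad
v(\mu):=\big(g_\mu(1-\alpha_i)\big)_{i\in[d]}.
\]
The function $g_\mu$ is continuous and determines $\mu$, because its right derivative is $\int_{[0,1-p)}(1-\alpha)^{-1}\mu(d\alpha)$.

\begin{lemma}\label{lem:coord}
\begin{itemize}
\item[(a)] For $\rho=\rho_W\in\cR_K$, the function $h^\rho(z):=\rho(X_z)$ equals $h_{v(W)}\in\cH_K$.
\item[(b)] The map $v$ is an affine bijection of $\sP(\cA)$ onto a simplex $B\subset I$ with nonempty interior.
\item[(c)] For each lottery $X$ there are $a\in\R$ and $z\in\R_+^d$ with $\rho(X)=a+h^\rho(z)$ for all $\rho\in\cR_K(\cA)$. On this class, $\|\rho-\rho'\|\le\|h^\rho-h^{\rho'}\|_\infty\le d\|\rho-\rho'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because CVaR is linear in the quantile function. For $\mu\in\sP(\cA)$, $g_\mu$ is the piecewise linear interpolant of $(0,0)$, $(1-\alpha_i,v_i(\mu))$ and $(1,1)$. Thus $v$ is injective on $\sP(\cA)$, which gives (b). For (c), average $F_X^\leftarrow$ over each cell of the grid. This preserves every $\CVaR_{\alpha_i}$ and produces a lottery $a+X_z$, with $z\in I$ if $0\le X\le1$. Conversely, $0\le X_z/d\le1$ for $z\in I$.
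\end{proof}

Cash shifts reveal the distribution of risk differences, as is standard for additive random utility \cite{McF81}. Positive homogeneity gives more.

\begin{lemma}\label{lem:marg}
Let $m\ge2$. Two random LICRMs have the same choice probabilities on menus of size $m$ if and only if $(\rho(X_1),\dots,\rho(X_m))$ has the same law under both, for all lotteries $X_1,\dots,X_m$.
\end{lemma}

\begin{proof}
Sufficiency is clear. For $\lambda_j>0$, the first item of $(X_1,\lambda_2X_2-a_2,\dots,\lambda_mX_m-a_m)$ is chosen exactly when $\lambda_j\rho(X_j)-\rho(X_1)\ge a_j$ for all $j\ge2$. So the choice probabilities determine the joint law of these differences. Varying the $\lambda_j$, they determine $\E\exp(\sum_jt_j\rho(X_j))$ whenever $t_1<0<t_2,\dots,t_m$. The variables are bounded, so this function of $t$ is entire and determines their joint law.
\end{proof}

\section{Identification of the distribution}

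\subsection{Menus of size $K$ are sufficient}

We remove the vertices one at a time, using one lottery for each. Fix $\delta>0$, and let $I^\circ$ be the interior of $I$. For an integer $r\ge0$ and a continuous function $b$ on $I$, let $\cW(r,b)$ consist of the sets $W\subset I$, possibly empty, such that
\begin{itemize}
\item $W$ has at most $r$ points, at mutual distances at least $\delta$;
\item for each $v\in W$ there is $z\in I^\circ$ with $v\cdot z>b(z)$ and $v\cdot z>w\cdot z$ for all $w\in W\setminus\{v\}$.
\end{itemize}
This is a Borel subset of the space of compact subsets of $I$. Put $f_W:=\max\{b,h_W\}$ and $f_\emptyset:=b$.

\begin{proposition}\label{pro:peel}
Let $\nu$ be a finite signed Borel measure on $\cW(r,b)$ such that
\begin{equation}\label{eq:vanish}
\int\prod_{j=1}^r\varphi_j(f_W(z_j))\,\nu(dW)=0
\end{equation}
for all $z_j\in I^\circ$ and all continuous $\varphi_j$. Then $\nu=0$.
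\end{proposition}

\begin{proof}
We use induction on $r$, for all $b$ at once. The total mass of $\nu$ is zero, which settles $r=0$. For $r\ge1$, define $\Lambda(A):=\int\#(W\cap A)\,|\nu|(dW)$. If $\Lambda=0$, then $\nu$ is concentrated on $\emptyset$ and so vanishes. Suppose that $\Lambda\ne0$.

\textbf{Step 1.} Let $V$ be the support of $\Lambda$. Then $W\subset V$ for $|\nu|$-almost every $W$. Hence the convex function $z\mapsto\max_{v\in V}v\cdot z$ exceeds $b$ on a nonempty open subset of $I^\circ$. Choose a point of differentiability $z_0$ in that subset, so that the maximizer $v^*$ at $z_0$ is unique. Let $O$ be the open ball of radius $\delta/2$ about $v^*$. By compactness, there are a number $a<v^*\cdot z_0$ and an open neighbourhood $Z\subset I^\circ$ of $z_0$ such that
\[
b(z)<a\quad\mbox{and}\quad v\cdot z<a\qquad\mbox{for all }z\in Z,\ v\in V\setminus O.
\]
Each $W$ has at most one point in $O$. Therefore, for almost every $W$,
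\begin{equation}\label{eq:cap}
\varphi(f_W(z))=\sum_{v\in W\cap O}\varphi(v\cdot z)
\end{equation}
for all $z\in Z$ and all continuous $\varphi$ vanishing on $(-\infty,a]$.

\textbf{Step 2.} Fix $G(W)=\prod_{j=2}^r\varphi_j(f_W(z_j))$, and put $\sigma_G(A):=\int G(W)\,\#(W\cap O\cap A)\,\nu(dW)$. We claim that for every monomial $P$, and all $z$ and $\varphi$ as above,
\begin{equation}\label{eq:str}
\int P(v)\varphi(v\cdot z)\,\sigma_G(dv)=0.
\end{equation}
For $P=1$ this follows from \eqref{eq:vanish} and \eqref{eq:cap}. To pass from $P$ to $v_iP$, apply \eqref{eq:str} to the primitive $u\mapsto\int_a^u\varphi$ and differentiate in the $i$th coordinate of $z$. This is Strichartz's argument for the support theorem \cite{Str82}. Taking $\varphi(u)=(u-a)_+$ and using the density of polynomials, we see that $\sigma_G$ vanishes on all Borel subsets of $O':=\{v\in O:v\cdot z_0>a\}$.

\textbf{Step 3.} Since $O'$ is a neighbourhood of $v^*$, we have $\Lambda(O')>0$. Restrict $|\nu|$ to the sets $W$ which meet $O'$, and disintegrate it with respect to the unique point $v\in W\cap O'$. The distribution of this point is $\Lambda|_{O'}$. Multiplying the conditional probabilities by $d\nu/d|\nu|$ gives signed measures $\nu_v$ of total variation one, concentrated on sets containing $v$.

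By Step 2, $\int G\,d\nu_v=0$ for $\Lambda$-almost every $v\in O'$. Choose $v$ for which this holds for all monomials $\varphi_j$ and rational $z_j$. By approximation it then holds for every $G$. On sets containing $v$, the map $W\mapsto W\setminus\{v\}$ is an injection into $\cW(r-1,b')$, where $b'(z):=\max\{b(z),v\cdot z\}$, and it leaves $f_W$ unchanged. The induction hypothesis gives $\nu_v=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of identification in Theorem \ref{thm:main}(ii)]
Let $Q,Q'\in\sP(\cR_{K,\delta})$ agree on menus of size $K$. Consider the nested grids $\cA_N:=\{i/N!:0\le i<N!\}$, with coordinate maps $v^N$. The open sets $\{(\mu,\mu'):v^N(\mu)\ne v^N(\mu')\}$ increase with $N$ and cover the compact set $\{\dl(\mu,\mu')\ge\delta\}$. So, for each large $N$, there is $\delta_N>0$ such that $|v^N(\mu)-v^N(\mu')|\ge\delta_N$ on that compact set.

Consequently $W(h^\rho)\in\cW(K,-1)$, with separation $\delta_N$. The map $h\mapsto W(h)$ is Borel, being the inverse of a continuous injection on a Borel set. By Lemma \ref{lem:marg} and Proposition \ref{pro:peel}, $h^\rho$ has the same law under $Q$ and $Q'$. Any finitely many lotteries with rational probabilities have, in law, the form $a+X_z$ on one such grid. Thus $Q=Q'$.
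\end{proof}

\subsection{Menus of size $K-1$ are not sufficient}

We find a differential operator which annihilates everything that $K-1$ lotteries can measure. The counting argument is of the kind used for holonomic functions \cite{Zei90}.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For $p=(a_i,b_i)_{i\in[K]}\in\R^{2K}$, let $f_p(t):=\max_i(a_i+b_it)$ on $[0,1]$. Let $O$ be the nonempty open set on which $b_1<\dots<b_K$ and the points $\tau_i:=(a_i-a_{i+1})/(b_{i+1}-b_i)$ satisfy $0=:\tau_0<\tau_1<\dots<\tau_{K-1}<\tau_K:=1$. On $O$, the function $f_p$ determines $p$. For a polynomial $\varphi(t,u)$, define
\[
L_\varphi(p):=\int_0^1\varphi(t,f_p(t))\,dt=\sum_{i=1}^K\int_{\tau_{i-1}}^{\tau_i}\varphi(t,a_i+b_it)\,dt.
\]
Let $\mathcal F\subset C^\infty(O)$ be the linear span of the products of $K-1$ such functions. It contains the constants.

\textbf{Step 1.} The $N$-jet of a function at $p$ is the vector of its partial derivatives of order at most $N$. By repeated differentiation, each entry of the $N$-jet of $L_\varphi$ is a linear combination, with coefficients independent of $\varphi$, of the numbers
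\[
\int_{\tau_{i-1}}^{\tau_i}t^k(\partial_u^l\varphi)(t,a_i+b_it)\,dt,\qquad
(\partial_t^k\partial_u^l\varphi)(\tau_i,f_p(\tau_i)),\qquad i\in[K],\ 0\le k,l\le N.
\]
So these jets span a space of dimension at most $2K(N+1)^2$. The jet of a product is multilinear in the jets of its factors. Hence the space $J_p$ of $N$-jets of members of $\mathcal F$ satisfies
\[
\dim J_p\le\big(2K(N+1)^2\big)^{K-1}<\binom{N+2K}{2K}
\]
for a sufficiently large $N$, which we fix. The right-hand side is the dimension of the space of all $N$-jets.

\textbf{Step 2.} Choose $p_0$ maximizing $\dim J_p$, and members of $\mathcal F$ whose jets form a basis of $J_{p_0}$. Near $p_0$ their jets remain independent, and by maximality they still span $J_p$. Projecting a fixed vector outside $J_{p_0}$ onto $J_p^\perp$ gives smooth coefficients $c_\beta(p)$, not all zero, on a neighbourhood $O'$ of $p_0$, such that
\[
\sum_{|\beta|\le N}c_\beta\,\partial^\beta F=0\quad\mbox{on }O'\quad\mbox{for all }F\in\mathcal F.
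\]
The formal adjoint of a nonzero differential operator is nonzero. So there is $\psi\in C_c^\infty(O')$ for which $q:=\sum_\beta(-1)^{|\beta|}\partial^\beta(c_\beta\psi)$ is not identically zero. Integration by parts gives $\int Fq\,dp=0$ for all $F\in\mathcal F$. In particular, $\int q\,dp=0$.

Take monomials for the $\varphi$'s. For any exponents $l_j$, the continuous function
\[
(t_1,\dots,t_{K-1})\mapsto\int\prod_jf_p(t_j)^{l_j}q(p)\,dp
\]
is then orthogonal to all polynomials on $[0,1]^{K-1}$, so it vanishes. Thus the normalized positive and negative parts of $q$ are mutually singular densities under which $(f_p(t_j))_{j\in[K-1]}$ always has the same law.

\textbf{Step 3.} Let $v^\circ$ be interior to $B$. For small $\kappa>0$, the points $v^\circ+\kappa(a_i,a_i+b_i,0,\dots,0)$ belong to $B$ for all $p$ in the support of $q$. By compactness they define risk measures in one $\cR_{K,\delta}(\cA)$, with
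\[
h^\rho(z)=v^\circ\cdot z+\kappa(z_1+z_2)f_p\big(z_2/(z_1+z_2)\big).
\]
The last term is zero if $z_1+z_2=0$. Lemmas \ref{lem:coord}(c) and \ref{lem:marg} complete the proof.
\end{proof}

\section{Stability with menus of size $2K-1$}\label{sec:stab}

For $Q,Q'\in\sP(\cH_K)$, define
\begin{equation}\label{eq:D}
D_m(Q,Q'):=\sup\frac1{1+|t|}\Big|\int\exp\Big(\ii\sum_{j=1}^mt_jh(z_j)\Big)\,d(Q-Q')\Big|,
\end{equation}
where the supremum is over $z_j\in I$ and $t\in\R^m$ with $\sum_jt_j=0$. The last condition means that only risk differences occur. Choices reveal these directly, without the analytic continuation used in Lemma \ref{lem:marg}. In this section, constants depend only on $d$ and $K$.

\begin{theorem}\label{thm:stab}
For $K\ge2$ and all $Q,Q'\in\sP(\cH_K)$, we have $\dl(Q,Q')\le C\,D_{2K-1}(Q,Q')^c$.
\end{theorem}

Two nearby lotteries measure a directional derivative of $h$, so $2K-2$ lotteries give access to $K-1$ vertices. The difficulty is to obtain the last vertex from one more lottery. We do this with an integration by parts which moves one pair of lotteries onto the boundary between two linear pieces of $h$.

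We use a standard approximation. Let $F$ be a Lipschitz function on a fixed box in $\R^p$. Compose it with the projection onto the box, multiply by a fixed cutoff, extend periodically and take the $N$th Fej\'er mean. On the box, this gives
\begin{equation}\label{eq:fejer}
\Big|F(w)-\sum_{\xi\in\Xi_N}a_\xi(F)e^{\ii\xi\cdot w}\Big|\le C\|F\|_{\BL}N^{-1/2}.
\end{equation}
The set $\Xi_N$ does not depend on $F$ and has at most $CN^p$ elements, each of norm at most $CN$. Each $a_\xi$ is a linear functional with $|a_\xi(F)|\le\sup|F|$.

\subsection{Statistics controlled by choice data}

Write $\bz=(z_1,\dots,z_{K-1})\in I^{K-1}$. An \emph{elementary statistic} is a function on $\cH_K$ of the form
\[
S(h)=\int_{I^{K-1}}F\big(\bz;\nabla h(z_1),\dots,\nabla h(z_{K-1}),h(y(\bz))\big)\,d\bz,
\]
where $F$ and $y:I^{K-1}\to I$ are Borel. Its \emph{cost} is $\sup_{\bz}\|F(\bz;\cdot)\|_{\BL}$, with the norm taken on $I^{K-1}\times[0,d]$. A \emph{statistic} is a finite sum of elementary statistics, and its cost is the sum of their costs.

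\begin{lemma}\label{lem:stat}
A statistic $S$ of cost $L$ satisfies $\|S\|_{\BL}\le CL$ and $|\int S\,d(Q-Q')|\le CL\,D_{2K-1}(Q,Q')^c$.
\end{lemma}

\begin{proof}
We may assume that $S$ is elementary and $L=1$. On a segment parallel to a coordinate axis, $h-h'$ has at most $2K-1$ linear pieces, so its variation is at most $4K\|h-h'\|_\infty$. Hence $\int_I|\nabla h-\nabla h'|\le C\|h-h'\|_\infty$, which proves the first bound.

For the second, apply \eqref{eq:fejer} to $F(\bz;\cdot)$ with $p=(K-1)d+1$, and consider a frequency $(\xi_1,\dots,\xi_{K-1},t)$. Since $h(z_1)=z_1\cdot\nabla h(z_1)$, the corresponding phase is
\[
\sum_j\xi_j'\cdot\nabla h(z_j)+t\big(h(y)-h(z_1)\big),
\]
where $\xi_1':=\xi_1+tz_1$ and $\xi_j':=\xi_j$ for $j\ge2$. Let $s>0$. Discard those $\bz$ for which some $z_j$ is within $CsN$ of $\partial I$. For the others, replace $\xi_j'\cdot\nabla h(z_j)$ by $(h(z_j+s\xi_j')-h(z_j))/s$. For a given $h$, the replacement is exact unless some $z_j$ is within $CsN$ of a hyperplane $(v-v')\cdot z=0$, where $v\ne v'$ are vertices of $h$. The discarded and exceptional $\bz$ have total volume at most $CsN$.

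The new phase is a combination of $2K-1$ values of $h$. Its coefficients sum to zero and are bounded by $C(N+1/s)$. By Fubini's theorem, with $D:=D_{2K-1}(Q,Q')\le2$,
\[
\Big|\int S\,d(Q-Q')\Big|\le CN^{-1/2}+CN^p\big(sN+(N+1/s)D\big).
\]
If $D>0$, take $s=D^{1/2}$ and $N=\lceil D^{-1/(2p+3)}\rceil$. If $D=0$, let $s\to0$ and then $N\to\infty$.
\end{proof}

\subsection{Approximation of Lipschitz functions}

For $\bv=(v_1,\dots,v_r)\in I^r$ with $2\le r\le K$, define the gaps and the margin by
\[
\gamma_i(\bv,z):=\Big(v_i\cdot z-\max_{j\ne i}v_j\cdot z\Big)_+,\qquad
\mar(\bv):=\min_i\max_{z\in I}\gamma_i(\bv,z).
\]
Deleting a suitable $v_i$ changes $h_{\bv}$ by $\mar(\bv)$, so $\dist(h_{\bv},\cH_{r-1})\le\mar(\bv)$. Also, each $v_i$ is at distance at least $\mar(\bv)/\sqrt d$ from the convex hull of the others.

\begin{lemma}\label{lem:wall}
There is $c_0>0$ with the following property. Let $0<\eta\le1$, $\zeta:=c_0\eta^2$ and $\mar(\bv)\ge\eta$. Then
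\begin{itemize}
\item[(a)] $\int_I\gamma_i(\bv,z)\,dz\ge c\eta^{d+1}$ for every $i$;
\item[(b)] there are $l\ne1$ and $x^*\in I$, with $\dist(x^*,\partial I)\ge3\zeta$, such that $v_1\cdot x^*=v_l\cdot x^*\ge v_j\cdot x^*+3\zeta$ for all $j\notin\{1,l\}$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\gamma_i(\bv,\cdot)$ is $\sqrt d$-Lipschitz. So it is at least $\eta/2$ on a ball $O_i\subset I$ of radius $c\eta$, at distance at least $c\eta$ from $\partial I$. This proves (a).

Write $O_2=O_1+y$. For $x\in O_1$, let $x^*$ be the first point of the segment $[x,x+y]$ at which $v_1$ ties with another $v_l$. Then $\dist(x^*,\partial I)\ge c\eta$. With $a:=v_1-v_l$, we have $a\cdot x>0=a\cdot x^*$, so $a\cdot y\ne0$. For $j\notin\{1,l\}$ put
\[
b:=v_1-v_j,\qquad n_{jl}:=b-\frac{b\cdot y}{a\cdot y}\,a.
\]
Since $n_{jl}\cdot y=0$, we obtain $0\le b\cdot x^*=n_{jl}\cdot x^*=n_{jl}\cdot x$.

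The norm of $n_{jl}$ is at least the smallest height of the triangle $v_1v_lv_j$. The foot of that height lies on the opposite side, so $|n_{jl}|\ge\eta/\sqrt d$. Thus the slabs $\{x:|n_{jl}\cdot x|<3\zeta\}$ have width at most $Cc_0\eta$, and there are at most $K^2$ of them. For small $c_0$ they do not cover $O_1$. Any uncovered $x$ gives (b).
\end{proof}

\begin{proposition}\label{pro:approx}
Let $\Psi:\cH_K\to\R$ satisfy $\|\Psi\|_{\BL}\le1$. For every $\varepsilon\in(0,1]$ and $r\in[K]$, there is a statistic $S$ of cost at most $C\varepsilon^{-C}$ with $|\Psi-S|\le\varepsilon$ on $\cH_r$.
\end{proposition}

\begin{proof}
Call a quantity \emph{polynomial} if it is at most $C\varepsilon^{-C}$. We use induction on $r$. For $r=1$, the statistic $\int_I\Psi(h_{\{\nabla h(z)\}})\,dz$ is exact.

\textbf{Step 1: reduction.} Let $r\ge2$, and take a statistic $S$ of polynomial cost which is within $\varepsilon/3$ of $\Psi$ on $\cH_{r-1}$. Put
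\[
R:=\operatorname{sign}(\Psi-S)\,\big(|\Psi-S|-2\varepsilon/3\big)_+.
\]
By Lemma \ref{lem:stat}, $\|\Psi-S\|_{\BL}$ and $\|R\|_{\BL}$ are polynomial. So there is $\eta\in(0,1]$, with $1/\eta$ polynomial, such that $R$ vanishes within distance $\eta$ of $\cH_{r-1}$. In particular,
\begin{equation}\label{eq:Rzero}
R(h_{\bv})=0\qquad\mbox{for }\bv\in I^r\mbox{ with }\mar(\bv)\le\eta.
\end{equation}
It suffices to approximate $R$ within $\varepsilon/3$ on $\cH_r$ at polynomial cost.

\textbf{Step 2: the case $r<K$.} Let $\Gamma(\bv):=\prod_{i=1}^r\int_I\gamma_i(\bv,z)\,dz$. By Lemma \ref{lem:wall}(a), $\Gamma\ge\Gamma_0$ on $\{\mar\ge\eta\}$, where $1/\Gamma_0$ is polynomial. The function
\[
F(\bz;\bv):=\frac{R(h_{\bv})\prod_{i=1}^r\gamma_i(\bv,z_i)}{r!\,\max\{\Gamma(\bv),\Gamma_0\}}
\]
defines an elementary statistic of polynomial cost which uses only the first $r$ gradients. Its integrand vanishes unless these gradients are distinct. So the statistic vanishes on $\cH_{r-1}$, as does $R$.

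Now let $h$ have exactly $r$ vertices, and let $\bv$ be an ordering of them. The inequality $\gamma_i(\bv,z_i)>0$ implies $\nabla h(z_i)=v_i$. By \eqref{eq:Rzero}, each ordering therefore contributes $R(h)/r!$. The statistic equals $R$ on $\cH_r$.

\textbf{Step 3: weights for the case $r=K$.} Let $\zeta$ be as in Lemma \ref{lem:wall}. Fix a smooth $\chi:\R\to[0,1]$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $T=(v_1,\dots,v_{K-1})$ and $x\in\R^d$, put
\[
\theta(T,x):=\prod_{l=1}^d\chi\Big(\frac{x_l}\zeta\Big)\chi\Big(\frac{1-x_l}\zeta\Big)\prod_{j=2}^{K-1}\chi\Big(\frac{(v_1-v_j)\cdot x}\zeta\Big).
\]
Products over $2\le j\le K-1$ are empty when $K=2$. By construction,
\begin{equation}\label{eq:near}
x\in\operatorname{supp}\theta(T,\cdot),\quad|y-x|\le\zeta/\sqrt d
\quad\Longrightarrow\quad y\in I,\quad h_T(y)=v_1\cdot y.
\end{equation}
For $\bv=(T,v_K)\in I^K$ and $w:=v_K-v_1$, define the vector
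\begin{equation}\label{eq:P}
P(\bv):=\Big(\int_{\{w\cdot x<0\}}\nabla_x\theta(T,x)\,dx\Big)\prod_{j=2}^{K-1}\int_I\gamma_j(T,z)\mathbf 1_{\{(v_K-v_j)\cdot z<0\}}\,dz.
\end{equation}
We have $|P|\le C/\zeta$. For $w\ne0$, the divergence theorem shows that the first factor has norm equal to the surface integral of $\theta(T,\cdot)$ over the hyperplane $w\cdot x=0$.

Suppose that $\mar(\bv)\ge\eta$, and reorder $\bv$ so that $l=K$ in Lemma \ref{lem:wall}(b). Then $\theta(T,\cdot)=1$ within distance $\zeta/\sqrt d$ of $x^*$, so the first factor has norm at least $c\zeta^{d-1}$. Each other factor is at least $\int_I\gamma_j(\bv,z)\,dz\ge c\eta^{d+1}$. Summing over the permutations $\pi$ of $[K]$, we get
\[
\Sigma(\bv):=\sum_\pi|P(\pi\bv)|^2\ge\Sigma_0\qquad\mbox{on }\{\mar\ge\eta\},
\]
where $1/\Sigma_0$ is polynomial. Put $G(\bv):=R(h_{\bv})P(\bv)/\max\{\Sigma(\bv),\Sigma_0\}$. By \eqref{eq:Rzero},
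\begin{equation}\label{eq:GP}
\sum_\pi G(\pi\bv)\cdot P(\pi\bv)=R(h_{\bv})\qquad\mbox{for all }\bv\in I^K.
\end{equation}

The half-spaces $\{w\cdot x<0\}$ and $\{w'\cdot x<0\}$ differ in $I$ by a set of volume at most $C|w-w'|/|w|$. Hence $P$ is locally Lipschitz with polynomial modulus on $\{\mar>\eta/2\}$. Since $G$ vanishes on $\{\mar\le\eta\}$ and $I^K$ is convex, $\|G\|_{\BL}$ is polynomial.

Let $\Pi$ be the projection onto $I$, and apply \eqref{eq:fejer} to $w\mapsto G(T,\Pi(v_1+w))$ on $[-1,1]^d$. This function vanishes at $w=0$. We obtain
\begin{equation}\label{eq:Gexp}
\Big|G(\bv)-\sum_{\xi\in\Xi_N}a_\xi(T)\big(e^{\ii\xi\cdot w}-1\big)\Big|\le C\|G\|_{\BL}N^{-1/2},
\end{equation}
where $a_\xi(T)\in\mathbb C^d$ and $\|a_\xi\|_{\BL}\le C\|G\|_{\BL}$.

\textbf{Step 4: the statistic for $r=K$.} Let $s:=c\zeta/N$, so that $s|\xi|\le\zeta/\sqrt d$ on $\Xi_N$. For each $\xi\in\Xi_N$ and each sign, take $y:=\Pi(z_1\pm s\xi)$ and
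\[
F_{\xi,\pm}(\bz;T,u):=\big(a_\xi(T)\cdot\nabla_x\theta(T,z_1)\big)\Big(\prod_{j=2}^{K-1}\gamma_j(T,z_j)\Big)\Big(e^{\pm\ii(u-v_1\cdot y)/s}-1\Big).
\]
Let $S'$ be the sum of the corresponding elementary statistics. The integrands vanish unless the $K-1$ gradients in $T$ are distinct. If $h\in\cH_{K-1}$ and they are distinct, then $h=h_T$, and the last factor vanishes by \eqref{eq:near}. So $S'=0=R$ on $\cH_{K-1}$.

Let $h$ have exactly $K$ vertices. Distinct gradients $T$ and the remaining vertex $v_K$ form an ordering $\bv$ of these vertices. Wherever the first two factors of $F_{\xi,\pm}(\bz;T,\cdot)$ are nonzero, two facts hold. First, apart from a null set of $\bz$, the gradients equal $T$ exactly when $(v_K-v_j)\cdot z_j<0$ for all $j\in[K-1]$. Second, \eqref{eq:near} gives $h(y)-v_1\cdot y=(\pm s\,\xi\cdot w+w\cdot z_1)_+$.

The term $w\cdot z_1$ vanishes on the hyperplane in \eqref{eq:P}, and we arrange that only this hyperplane contributes. To do so, we let the derivative act on $z_1$ while $y$ is held fixed. Let $\omega$ be a smooth probability density supported in the unit ball, put $\omega_\tau(x):=\tau^{-d}\omega(x/\tau)$ for $0<\tau\le s$, and reduce $c$ so that $s|\xi|+\tau\le\zeta/\sqrt d$. In $F_{\xi,\pm}$, treat $y$ as a further variable, integrated over $I$, and replace $\nabla_x\theta(T,z_1)$ by
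\begin{equation}\label{eq:kernel}
\nabla_x\big[\theta(T,x)\,\omega_\tau(y-x\mp s\xi)\big]\Big|_{x=z_1}.
\end{equation}
Let $S_y$ be the resulting statistic for fixed $y$, and let $S'':=\int_IS_y\,dy$.

Implication \eqref{eq:near} applies wherever \eqref{eq:kernel} is nonzero. So, as for $S'$, we have $S''=0$ on $\cH_{K-1}$, while for $h$ with $K$ vertices $h(y)-v_1\cdot y=(w\cdot y)_+$. This does not depend on $z_1$. Integrating \eqref{eq:kernel} over $\{w\cdot z_1<0\}$ by the divergence theorem, and then integrating over $y$, gives the vector
\[
\frac w{|w|}\int_{\{w\cdot x=0\}}\theta(T,x)\int\omega_\tau(y-x\mp s\xi)\big(e^{\pm\ii(w\cdot y)_+/s}-1\big)\,dy\,d\sigma(x),
\]
where $\sigma$ is surface measure. In the inner integral, $|w\cdot y\mp s\,\xi\cdot w|\le\sqrt d\,\tau$. Moreover, for real $t$,
\[
\big(e^{\ii t_+}-1\big)+\big(e^{-\ii(-t)_+}-1\big)=e^{\ii t}-1.
\]
So the inner integrals for the two signs add up to $e^{\ii\xi\cdot w}-1$, with error at most $C\tau/s$. After integrating over $z_2,\dots,z_{K-1}$, we find that $S''(h)$ equals
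\[
\sum_{\text{orderings }\bv}\ \sum_{\xi\in\Xi_N}\big(e^{\ii\xi\cdot w}-1\big)\,a_\xi(T)\cdot P(\bv),
\]
with error at most $C\|G\|_{\BL}N^d\tau/(s\zeta)$. By \eqref{eq:GP} and \eqref{eq:Gexp},
\[
|S''-R|\le C\zeta^{-1}\|G\|_{\BL}\big(N^{-1/2}+N^d\tau/s\big)\qquad\mbox{on }\cH_K.
\]
Choose $N$, and then $1/\tau$, polynomial and large enough that this is at most $\varepsilon/6$. The statistics $S_y$ then have polynomial cost, uniformly in $y$. Since $S_y(h)$ is Lipschitz in $y$ uniformly in $h$, a sufficiently fine Riemann sum approximates $S''$ within $\varepsilon/6$. This sum is a convex combination of the $S_y$, so it is a statistic with the same bound on its cost. Its real part is the required approximation of $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
By Kantorovich duality, Proposition \ref{pro:approx} with $r=K$, and Lemma \ref{lem:stat},
\[
\dl(Q,Q')\le C\varepsilon+C\varepsilon^{-C}D_{2K-1}(Q,Q')^c
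\]
for every $\varepsilon\in(0,1]$. Optimizing over $\varepsilon$ gives the result.
\end{proof}

\section{Construction of the ambiguity set}

\subsection{Estimation from choices}

\begin{proposition}\label{pro:est}
Let $m\ge2$ and let $\cC\subset\cR_K(\cA)$ be compact. There are a non-adaptive questionnaire with $n$ menus of size $m$ and an estimator $\widehat Q_n\in\sP(\cC)$ such that $\E D_m(\widehat Q_n,Q)\le Cn^{-c}$ for all $Q\in\sP(\cC)$. The constants depend only on $d$ and $m$.
\end{proposition}

Here $\rho$ is identified with $h^\rho$. The estimator fits the observed choice frequencies on a lattice of menus. The routine proof is in Appendix \ref{app}.

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}(ii) and (iv)]
Let $\cC=\cR_{K,\delta}(\cA)$. The function $D_K$ is continuous on the compact set $\sP(\cC)^2$, because the normalized test functions in \eqref{eq:D} are uniformly Lipschitz. If $D_K(Q,Q')=0$, then risk differences have the same joint laws for $z_j\in I$, and by scaling for $z_j\in\R_+^d$. By Lemma \ref{lem:coord}(c), $Q$ and $Q'$ then agree on menus of size $K$, so $Q=Q'$. Hence for every $\varepsilon>0$ there is $\varepsilon'>0$ such that $D_K<\varepsilon'$ implies $\dl<\varepsilon$. Proposition \ref{pro:est} and Markov's inequality give $\mathcal E_n\to0$.

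The rate in (iv) follows from Theorem \ref{thm:stab}, Proposition \ref{pro:est} and Jensen's inequality, since we may take $c\le1$ in Theorem \ref{thm:stab}. If $Q,Q'\in\sP(\cR_K)$ agree on menus of size $2K-1$, then Lemma \ref{lem:marg} and Theorem \ref{thm:stab} show that $h^\rho$ has the same law under both on every grid. As in the proof of (ii), $Q=Q'$.
\end{proof}

\subsection{A lower bound for menus of size $2K-2$}

We hide a rapid oscillation in a direction which the menu cannot resolve. This is the mechanism behind the instability of limited-angle tomography, and \cite{Cho26} uses convolution powers for this purpose in the case of a random point. The new ingredient is a family of polytopes for which such a direction exists for every menu of size $2K-2$.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
\textbf{Step 1.} Let $e_1,\dots,e_d$ be the standard basis, $\boldsymbol e:=\sum_ie_i$ and $\gamma:=1/(32K)$. Let $v^\circ$ be interior to $B$. For $x=(x_0,\dots,x_{K-1})$ in the unit ball of $(\R^d)^K$, put
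\[
v_0:=v^\circ+\frac{\kappa\gamma}4x_0,\qquad
v_i:=v^\circ+\kappa\Big(e_i-(1-\gamma)\boldsymbol e+\frac\gamma4x_i\Big),\quad i\in[K-1].
\]
For small $\kappa>0$ these points lie in $B$ and are uniformly separated. They define $\rho_x\in\cR_{K,\delta}(\cA)$ for small $\delta$. Write $h_x:=h^{\rho_x}$.

Let $\Delta:=\{z\in\R^d_+:\boldsymbol e\cdot z=1\}$. For $z\in\Delta$, the number $(v_i-v_0)\cdot z/\kappa$ is within $\gamma/2$ of $z_i-1+\gamma$. The sets $A_i:=\{z\in\Delta:z_i>1-2\gamma\}$, $i\in[K-1]$, are disjoint, and
\begin{equation}\label{eq:star}
h_x(z)=\max\{v_0\cdot z,v_i\cdot z\}\ \mbox{ on }A_i,\qquad
h_x(z)=v_0\cdot z\ \mbox{ on }\Delta\setminus\textstyle\bigcup_iA_i.
\end{equation}
Moreover, $h_x(z)=v_i\cdot z$ when $z_i>1-\gamma/2$. So each vertex attains the maximum on a fixed relatively open subset of $\Delta$. It follows that
\begin{equation}\label{eq:inv}
|x-x'|\le C\|\rho_x-\rho_{x'}\|.
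\end{equation}

\textbf{Step 2.} Define $\xi=(\xi_0,\dots,\xi_{K-1})$ by $\xi_0:=e_{2K-1}$ and $\xi_i:=e_{K-1+i}$ for $i\ge1$. We claim that for any $2K-2$ or fewer points of $\Delta$ there is a unit vector $u\in(\R^d)^K$, with $u\cdot\xi\ge\gamma$, such that the values of $h_x$ at these points depend only on the projection of $x$ onto $u^\perp$.

Let $L_i$ be the span of the points lying in $A_i$. If $\dist(\xi_i,L_i)\ge\gamma$ for some $i\ge1$, let the $i$th block of $u$ be the normalized component of $\xi_i$ orthogonal to $L_i$, and let the other blocks be zero. The claim follows from \eqref{eq:star}.

Suppose instead that $\dist(\xi_i,L_i)<\gamma$ for all $i\ge1$. Every point of $A_i$ is within $4\gamma$ of $e_i$, so one point cannot span such an $L_i$. Therefore each $A_i$ contains exactly two of the points, and there are no others. Their span $L$ has dimension at most $2K-2$ and contains vectors $y_j$ with $|y_j-e_j|\le4\gamma$ for $j\in[2K-2]$. For $a\in\R^{2K-2}$,
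\[
\Big|\sum_ja_j(y_j-e_j)\Big|\le4\gamma\sqrt{2K}\,|a|\le|a|/4.
\]
Thus the $y_j$ form a basis of $L$, and $|y\cdot e_{2K-1}|\le|y|/3$ for all $y\in L$. Hence $\dist(\xi_0,L)\ge\sqrt8/3$. Let block $0$ of $u$ be the normalized component of $\xi_0$ orthogonal to $L$, with the other blocks zero. This proves the claim.

\textbf{Step 3.} Fix a smooth even probability density $\psi_0$ supported in the unit ball of $(\R^d)^K$, and let $C_0:=\int|\nabla\psi_0|$. Put $N:=\lceil\log4n\rceil$ and $\lambda:=eC_0N/\gamma$. Let $\psi$ be the density of the average of $N$ independent draws from $\psi_0$. Placing one derivative on each convolution factor gives $\int|\partial_u^N\psi|\le(C_0N)^N$ for every unit vector $u$. If $u\cdot\xi\ge\gamma$ and a Borel function $F$ with $|F|\le1$ is constant in the direction $u$, then $N$ integrations by parts give
\begin{equation}\label{eq:osc}
\Big|\int F\psi\,e^{\ii\lambda'\xi\cdot x}dx\Big|\le\Big(\frac{C_0N}{\lambda'\gamma}\Big)^N\le e^{-N}\qquad\mbox{for }\lambda'\ge\lambda.
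\end{equation}

Let $Q_\pm$ be the law of $\rho_x$ when $x$ has density $\psi(x)(1\pm\sin(\lambda\xi\cdot x))$. These densities integrate to one because $\psi$ is even. By Lemma \ref{lem:coord}(c), homogeneity, Step 2 and \eqref{eq:osc}, the laws of the risk values in any menu of size $2K-2$ differ by at most $2e^{-N}$ on every event. Couple the two experiments round by round, with the same internal randomization. Their histories coincide with probability at least $1-2ne^{-N}\ge1/2$.

On the other hand, \eqref{eq:osc} with $F=1$ gives
\[
\int\sin(\lambda\xi\cdot x)\,d(Q_+-Q_-)=1-\int\psi\cos(2\lambda\xi\cdot x)\,dx\ge\frac12.
\]
By \eqref{eq:inv}, the test function is $C\lambda$-Lipschitz in $\rho_x$. So $\dl(Q_+,Q_-)\ge c/\log n$. When the histories coincide, so do the estimates, and their two errors add up to at least this distance. Hence $\mathcal E_n\ge\dl(Q_+,Q_-)/4$.
\end{proof}

\subsection{Kantorovich ball from choice data}

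The ambiguity set of \cite{LTX22} can now be built without observing any state.

\begin{corollary}
Let the true distribution $Q^*$ belong to $\sP(\cR_K(\cA))$, and let $\theta\in(0,1/4)$.
\begin{itemize}
\item[(i)] Let $m\ge2K-1$ and $r_n:=Cn^{-c}/\theta$. With probability at least $1-\theta$, the ball $\mathfrak Q_n:=\{Q:\dl(Q,\widehat Q_n)\le r_n\}$ contains $Q^*$. On this event, for every decision criterion $\Psi(a,\rho)$ which is bounded and $1$-Lipschitz in $\rho$,
\[
0\le\inf_a\sup_{Q\in\mathfrak Q_n}\E_Q[\Psi(a,\rho)]-\inf_a\E_{Q^*}[\Psi(a,\rho)]\le2r_n.
\]
\item[(ii)] Let $m\le2K-2$ and $d\ge2K-1$. If a data-driven ambiguity set covers every $Q^*$ with probability at least $1-\theta$, then for some $Q^*$ its diameter is at least $c/\log n$ with probability at least $1/2-2\theta$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:main}(iv), Markov's inequality and Kantorovich duality. For (ii), use the coupling above. With probability at least $1/2-2\theta$, the two ambiguity sets coincide and contain both $Q_+$ and $Q_-$.
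\end{proof}

\section{Extensions}

By Theorem \ref{thm:main}(i), no fixed menu size identifies a general RCRM. We now quantify how much remains unknown. Fix $\beta\in(0,1)$, and let $\cR^\beta$ consist of all $\rho_{\mathcal M}$ with $\mathcal M$ a nonempty closed subset of $\sP([0,\beta])$. For $0\le X\le1$, $\CVaR_\alpha(X)$ is uniformly Lipschitz on $[0,\beta]$, so $\cR^\beta$ is compact under $\|\cdot\|$. Let $\varpi(m)$ be the supremum of $\dl(Q,Q')$ over all $Q,Q'\in\sP(\cR^\beta)$ which agree on menus of size $m$.

\begin{theorem}\label{thm:general}
For $m\ge2$, we have $c(\log m)^{-2}\le\varpi(m)\le C(\log m)^{-2}$, with constants depending only on $\beta$.
\end{theorem}

\begin{proof}
\textbf{Upper bound.} For $0\le X\le1$, the function $H_X(\alpha):=\int_\alpha^1F_X^\leftarrow(t)\,dt$ is concave, $1$-Lipschitz and bounded by $1$. By Bronshtein's theorem \cite{Bro76}, such functions can be covered by $\exp(C\varepsilon^{-1/2})$ balls of radius $\varepsilon$ in the supremum norm. So there are lotteries $X_1,\dots,X_m$ such that every $H_X$ is within $\varepsilon:=C(\log m)^{-2}$ of some $H_{X_j}$. Also, $|\rho(X)-\rho(Y)|\le\sup|H_X-H_Y|/(1-\beta)$ on $\cR^\beta$. By Lemma \ref{lem:marg}, we can couple $\rho\sim Q$ and $\rho'\sim Q'$ so that they agree on $X_1,\dots,X_m$. Then $\|\rho-\rho'\|\le2\varepsilon/(1-\beta)$.

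\textbf{Lower bound.} By Hoeffding's inequality, applied to random sign vectors of the form $(s,-s)$, there are an even $d\le C\log m$ and vectors $s^0,\dots,s^m\in\{\pm1\}^d$ with $\boldsymbol e\cdot s^i=0$ and $s^i\cdot s^j\le d/2$ for $i\ne j$.

Take the grid $\alpha_i=\beta i/d$, and let $v^\circ$ be the image of the uniform distribution on it. The mass of $\mu$ at $\alpha_i$ is $1-\alpha_i$ times the decrease of the slope of $g_\mu$ at $1-\alpha_i$, where the slope beyond $1$ is zero. Changing each coordinate of $v^\circ$ by at most $\kappa$ therefore changes each mass by at most $C\kappa d$. Hence $v^\circ+\kappa[-1,1]^d\subset B$ for $\kappa:=c/d^2$.

For $J\subset\{0,\dots,m\}$, let $\rho_J$ be generated by the points
\[
v^\circ+\kappa(s^i+s^j)/2\quad(0\le i<j\le m),\qquad v^\circ+\kappa s^i\quad(i\in J).
\]
Whether $i$ belongs to $J$ affects $\rho_J(X_z)$ only if $s^i\cdot z>s^j\cdot z$ for all $j\ne i$. So the risk of any one lottery depends on the membership of at most one index. We use the standard parity construction: let $J$ be uniform over the subsets of even size under $Q$, and of odd size under $Q'$. Any $m$ membership indicators are independent fair bits in both cases. Thus $Q$ and $Q'$ agree on menus of size $m$.

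At $z=(\boldsymbol e+s^i)/d$ we have $0\le X_z\le1$, $s^i\cdot z=1$ and $s^j\cdot z\le1/2$ for $j\ne i$. So $\|\rho_J-\rho_{J'}\|\ge\kappa/4$ whenever $J\ne J'$, and $\dl(Q,Q')\ge\kappa/4\ge c(\log m)^{-2}$.
\end{proof}

\section{Concluding remarks}

We have extended randomization from SRMs to general LICRMs and determined how large the questions must be. With $K$ vertices in Kusuoka's ambiguity set, identification begins at $K$ lotteries per question and polynomial learning at $2K-1$. Pairwise comparisons already lose the polynomial rate at $K=2$ and lose identification at $K=3$. Proposition \ref{pro:peel} and Theorem \ref{thm:stab} make no use of law invariance, so they also apply to a random set of $K$ priors on a finite scenario space.

Several questions remain open. We do not know whether the separation assumption can be dropped when $K\le m\le2K-2$, or what the exact rate is in that range. The second threshold may be smaller when there are fewer than $2K$ confidence levels. The exponent in Theorem \ref{thm:main}(iv) depends on $d$ and $K$ and has not been optimized. Finally, our bounds concern the number of questions, and we have not studied the cost of computing the estimator.

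\appendix
\section{Supplementary materials}\label{app}

\begin{proof}[Proof of Proposition \ref{pro:est}]
Let $q:=md+m-1$ and $N:=\lfloor n^{1/(4q+2)}\rfloor$. Use the menus
\[
(X_{z_1},X_{z_2}-a_2,\dots,X_{z_m}-a_m),\qquad z_j\in I\cap N^{-1}\mathbb Z^d,\quad a_j\in[-d,d+1]\cap N^{-1}\mathbb Z.
\]
There are $M\le CN^q$ of them. We may assume $n\ge M$, since bounded values of $n$ are absorbed in the constant. Offer each menu $\lfloor n/M\rfloor$ times and record the frequency with which its first item is chosen. Let $\widehat Q_n\in\sP(\cC)$ minimize, to within $1/n$, the largest deviation between these frequencies and the corresponding probabilities.

Let $\zeta$ be the largest difference between these probabilities under $\widehat Q_n$ and under $Q$. Bounding a maximum by the square root of a sum of squares gives $\E\zeta\le CM/\sqrt n$.

For a fixed lattice tuple $(z_j)$, the probabilities are lattice values of the joint survival function of $(h(z_j)-h(z_1))_{j\ge2}\in[-d,d]^{m-1}$. By inclusion--exclusion, the masses of each of the at most $M$ half-open lattice cells differ by at most $2^{m-1}\zeta$. Rounding the $z_j$, and then the risk differences, changes the phase in \eqref{eq:D} by at most $C|t|/N$. Therefore $D_m(\widehat Q_n,Q)\le C/N+CM\zeta$, and
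\[
\E D_m(\widehat Q_n,Q)\le C/N+CN^{2q}/\sqrt n\le Cn^{-1/(4q+2)}.\qedhere
\]
\end{proof}

\end{document}
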